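# An Eigenvalue-Free Proof of Subspace Orthogonality in Product Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Product quantization encodes a vector by quantizing its projections onto mutually orthogonal subspaces. Mukherjee, Ravi, Peng and Singh choose these subspaces with a semidefinite program that omits the orthogonality constraint. Their main theorem says that, for two subspaces, the optimal solution satisfies the constraint anyway. The proofs known to us diagonalize a matrix and then argue about its eigenvalues. We give a proof with neither step: choose a subspace between one kernel and the orthogonal complement of the other, and move slightly away from it. The same argument produces an orthogonal optimum when there are ties. We also determine when the claimed extension to $m>2$ subspaces holds. It is true for three lines in $\mathbb R^3$ and false in every other case.

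## 1. Introduction

Large-scale nearest neighbor search relies on short codes for high-dimensional vectors. Product quantization [5] builds such codes by splitting $\mathbb R^d$ into $m$ orthogonal subspaces and clustering within each. The splitting affects the quality of the code, so later methods learn it from the data [3, 8]. Mukherjee et al. [6] observe that, once the clusters are fixed, the objective is linear in the projections onto the subspaces. They relax the choice of projections to a semidefinite program (SDP).

**Scope of this paper.** We take the main theorem of [6] to be its Theorem 3.1: for $m=2$, the optimal solution of the SDP satisfies $W_1W_2=0$. That statement presupposes a unique optimum. We prove it, cover ties as well, and show that no stronger reading is true. The extension to general $m$ in [6, Lemma 3.2] cannot be proved, because it is false.

**Our contributions.** **(a)** We prove the main theorem by one dimension count and one perturbation, without eigenvalues, linear programming, duality, extreme points or induction. **(b)** We find all sizes for which the relaxation is always exact. **(c)** We turn the proof into a rounding procedure that uses only rational operations and never reads the objective.

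**Background and Related Work.** The two-subspace theorem is closely tied to Fan's maximum principle [1]. It follows from the result of Fillmore and Williams [2] that the extreme points of $\{0\preceq W\preceq I,\ \operatorname{tr}W=r\}$ are the orthogonal projections of rank $r$. See also Overton and Womersley [10], and Narita [7] for a proof by majorization.

Our perturbation step is the standard observation that kernels determine the faces of an SDP feasible set (Ramana and Goldman [12]). What we add is the direct construction of an orthogonal solution from the two kernels. We have not seen the theorem proved this way.

For more subspaces, Gilman, Burer and Balzano [4] show that a closely related rank-one relaxation can be inexact. For complex matrices of trace one, Oszmaniec, Guerini, Wittek and Acín [9] prove exactness in dimension three and failure in higher dimensions. Our results for $r=1$ are real analogues of theirs, and our four-dimensional example borrows their idea of a direct sum of two planar configurations. The three-dimensional case uses standard rank reduction, as in Pataki [11]. No result from these papers is assumed below.

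## 2. The model and its relaxation

### 2.1. Preliminaries

Let $d=mr$ with integers $m\ge2$ and $r\ge1$, and let $C_1,\dots,C_m$ be real symmetric $d\times d$ matrices. The SDP of [6], over tuples $W=(W_1,\dots,W_m)$ of real symmetric matrices, is

$$
\max\ f(W)=\sum_{i=1}^m\operatorname{tr}(C_iW_i)
\quad\text{s.t.}\quad
\sum_{i=1}^m W_i=I,\quad \operatorname{tr}W_i=r,\quad W_i\succeq0. \tag{1}
$$

The feasible set is nonempty and compact, so an optimum exists. A *splitting* is a tuple of orthogonal projections onto $m$ mutually orthogonal subspaces of dimension $r$. Every splitting is feasible.

We use one textbook fact. Its proof is included to show that it needs no diagonalization.

**Fact 2.1.** *Let $A\succeq0$.*

*(a) If $x^TAx=0$, then $Ax=0$.*

*(b) If a symmetric matrix $H$ vanishes on $\ker A$, then $A+\varepsilon H\succeq0$ for all small $|\varepsilon|$.*

*Proof.* (a) For all $t$ and $y$ we have $0\le(x+ty)^TA(x+ty)=2t\,y^TAx+t^2y^TAy$. This forces $y^TAx=0$.

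(b) Both quadratic forms depend only on the component in $(\ker A)^\perp$. There $A$ is positive definite by (a). Positive definiteness survives small perturbations, since it is equivalent to positivity of the leading principal minors. □

## 3. Recovering orthogonal subspaces

### 3.1. Two subspaces ($m=2$)

Here $r=d/2$, and (1) is problem (15) of [6].

**Theorem 3.1.** *For $m=2$, some splitting is optimal for (1). In particular, if $(W_1,W_2)$ is the unique optimal solution, then $W_1W_2=0$.*

*Proof.* Let $W$ be optimal and put $K_i=\ker W_i$. Since $W_1+W_2=I$, the matrix $W_1$ is the identity on $K_2$. Hence
$$K_2\subseteq\operatorname{range}W_1=K_1^\perp,\qquad \dim K_2\le\operatorname{tr}W_1=r,$$
where the trace is computed in an orthonormal basis extending one of $K_2$. Likewise $\dim K_1\le r$, so $\dim K_1^\perp\ge r$. We can therefore choose a subspace $V$ with
$$K_2\subseteq V\subseteq K_1^\perp,\qquad\dim V=r. \tag{2}$$

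Let $P=(P_1,P_2)$ be the splitting given by $V$ and $V^\perp$. By (2), $P_i$ vanishes on $K_i$. So by Fact 2.1(b), the pair $W+\varepsilon(W-P)$, which satisfies the linear constraints, is feasible for small $\varepsilon>0$. Optimality of $W$ gives
$$f(W)+\varepsilon\big(f(W)-f(P)\big)\le f(W).$$
Thus $f(P)\ge f(W)$, and $P$ is optimal. If the optimum is unique, then $W=P$ and $W_1W_2=0$. □

This is the whole proof of the main theorem. The next statement shows that its conclusion cannot be extended to every optimum of a tied problem.

**Proposition 3.2.** *If $m=2$ and (1) has more than one optimal solution, then some optimal solution has $W_1W_2\ne0$.*

*Proof.* Let $P\ne Q$ be optimal. We may assume $P_1P_2=Q_1Q_2=0$, that is, $P_1^2=P_1$ and $Q_1^2=Q_1$. The midpoint $W=(P+Q)/2$ is optimal, and
$$W_1W_2=W_1-W_1^2=\tfrac14(P_1-Q_1)^2.$$
This is nonzero because $P_1-Q_1$ is symmetric and nonzero. □

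### 3.2. General case

For $m>2$, the argument in [6] has two parts. One part, its Theorem 3.3, is the classical fact that idempotents with $\sum_iW_i=I$ annihilate one another. Indeed, their ranges span $\mathbb R^d$ and have total dimension $\sum_i\operatorname{tr}W_i=d$, so they form a direct sum. The identity $W_jx=\sum_iW_iW_jx$ then gives $W_iW_jx=0$ for $i\ne j$.

The other part, its Lemma 3.2, asserts that all $W_i$ have rank $r$ at optimality. By the following lemma, this amounts to saying that the optimum is a splitting.

**Lemma 3.3.** *If $W$ is feasible and $\operatorname{rank}W_i\le r$, then $W_i$ is an orthogonal projection of rank $r$, and $W_jW_i=0$ for all $j\ne i$.*

*Proof.* Let $R=\operatorname{range}W_i$. The restriction of $I-W_i$ to $R$ is positive semidefinite and has trace $\dim R-r\le0$. So $\dim R=r$, and the restriction is zero. For $x\in R$ we get $\sum_{j\ne i}x^TW_jx=0$, and Fact 2.1(a) gives $W_jx=0$. □

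**Theorem 3.4.** *Problem (1) has an optimal splitting for every choice of $C_1,\dots,C_m$ if and only if $m=2$ or $(m,r)=(3,1)$. In all other cases, there is a counterexample in which each $C_i$ is an orthogonal projection of rank at least $r$.*

*Proof.* The case $m=2$ is Theorem 3.1.

*Exactness for $(m,r)=(3,1)$.* Choose an optimal $W$ of least total rank, and suppose that every $W_i$ has rank at least 2. For each $i$, the traceless symmetric matrices vanishing on $\ker W_i$ form a space of dimension at least 2. These three spaces lie in the 5-dimensional space of traceless symmetric $3\times3$ matrices. So we can choose $H_i$ from the $i$th space, not all zero, with $H_1+H_2+H_3=0$.

By Fact 2.1(b), both $W\pm\varepsilon H$ are feasible for small $\varepsilon$, so $f(H)=0$. By compactness there is a largest $t$ for which $W+tH$ is feasible, and this tuple is optimal. Each $\ker(W_i+tH_i)$ contains $\ker W_i$. One containment is strict, since otherwise Fact 2.1(b) would let us increase $t$. This contradicts the choice of $W$.

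Hence some $W_i$, say $W_3$, has rank 1. By Lemma 3.3 it is a projection, and $W_1,W_2$ vanish on its range. The pair $(W_1,W_2)$ is then optimal for the two-subspace problem on the plane $\ker W_3$. Theorem 3.1 replaces it by a splitting of that plane with the same value.

*Reduction for the remaining cases.* Call subspaces $U_1,\dots,U_m$ an *obstruction* if some feasible $W$ has $\operatorname{range}W_i\subseteq U_i$ for all $i$, but no splitting does. Given an obstruction, let $C_i$ be the orthogonal projection onto $U_i$. Its rank is at least $r$ by Lemma 3.3. Every feasible $W$ satisfies
$$d-f(W)=\sum_i\operatorname{tr}\big((I-C_i)W_i\big)\ge0.$$
By Fact 2.1(a), equality holds exactly when each $W_i$ vanishes on $U_i^\perp$, that is, when $\operatorname{range}W_i\subseteq U_i$. So the optimal value is $d$, and no splitting attains it.

An obstruction for $(m,r)$ gives one for $(m+1,r)$: append an orthogonal copy of $\mathbb R^r$ as $U_{m+1}$. It remains to treat $(3,r)$ with $r\ge2$, and $(4,1)$.

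*An obstruction for $m=3$, $r\ge2$.* Take unit vectors $u_1,u_2,u_3\in\mathbb R^2$ at mutual angles of $120^\circ$, so that $\sum_i u_iu_i^T=\frac32I_2$. Write $\mathbb R^{3r}$ as an orthogonal sum
$$(\mathbb R^2\otimes\mathbb R^3)\oplus Z_1\oplus Z_2\oplus Z_3,\qquad \dim Z_i=r-2.$$
With $\Pi_i$ the orthogonal projection onto $Z_i$, set
$$U_i=(u_i\otimes\mathbb R^3)\oplus Z_i,\qquad W_i=\tfrac23\,u_iu_i^T\otimes I_3+\Pi_i.$$
Then $W$ is feasible and $\operatorname{range}W_i=U_i$.

Any $r$-dimensional subspace $V_i\subseteq U_i$ has codimension one in $U_i$, so it contains $u_i\otimes F_i$ for some plane $F_i\subseteq\mathbb R^3$. The planes $F_1$ and $F_2$ share a unit vector $x$. The vectors $u_1\otimes x\in V_1$ and $u_2\otimes x\in V_2$ have inner product $-\frac12$, so $V_1$ and $V_2$ are not orthogonal.

*An obstruction for $m=4$, $r=1$.* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, let $g_\pm=(e_1\pm e_2)/\sqrt2$, and put
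$$(a_1,\dots,a_4)=(e_1,e_2,g_+,g_-),\qquad(b_1,\dots,b_4)=(e_1,g_+,e_2,g_-).$$
Let $U_i\subseteq\mathbb R^2\oplus\mathbb R^2$ be spanned by $(a_i,0)$ and $(0,b_i)$. The matrices $W_i=\frac12\operatorname{diag}(a_ia_i^T,b_ib_i^T)$ form a feasible tuple with ranges $U_i$.

Suppose the vectors $p_i=(s_ia_i,t_ib_i)\in U_i$ are orthonormal. From $p_1\perp p_2$ and $p_3\perp p_4$ we get $t_1t_2=t_3t_4=0$. So $t_i=t_j=0$ for some $i\in\{1,2\}$ and $j\in\{3,4\}$. Then $|p_i^Tp_j|=|a_i^Ta_j|=1/\sqrt2$, a contradiction. □

**These costs arise from clustered data.** In [6], the $j$th cost matrix is $\sum_k n_k\mu_k\mu_k^T$, where $n_k$ and $\mu_k$ are the cluster sizes and means in the $j$th clustering. Given the projections $C_j$ above, list the columns of $C_j$ and their negatives as $s_{j,1},\dots,s_{j,2d}$. Take the $n=(2d)^m$ points $\sum_j s_{j,k_j}$, with multiplicity, and let the $j$th clustering group them by $k_j$. Its means are the $s_{j,k}$, so its cost matrix is $(n/d)C_j$. The common factor $n/d$ does not change the optimal solutions.

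## 4. Rounding by Gaussian elimination

For $m=2$, the proof of Theorem 3.1 gives the following procedure.

**Algorithm 1** Rounding an optimal solution

```
Input: an optimal pair (W1, W2).
Compute a basis of ker W2.
Extend it by columns of W1 to r independent vectors, the columns of B.
Return P1 = B (B^T B)^(-1) B^T and P2 = I - P1.
```

**Lemma 4.1.** (Correctness) *Algorithm 1 returns an optimal splitting.*

*Proof.* The columns of $W_1$ span $K_1^\perp$. So the extension exists, and the column space of $B$ satisfies (2). The proof of Theorem 3.1 applies to every such subspace. □

**Complexity.** The algorithm takes $O(d^3)$ operations in exact arithmetic, and rational input gives rational output. It rounds a given optimum and does not itself solve (1).

**Comparison with earlier proofs.** The earlier arguments known to us all invoke the spectral theorem and then need a second argument.

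| Proof | Matrix diagonalized | Remaining argument |
|---|---|---|
| Mukherjee et al. [6] | $W_1$ | Solve a linear program in the eigenvalues by sorting |
| Through Fan's principle [1, 10] | $C_1-C_2$ | Bound a weighted sum of eigenvalues and exhibit equality |
| Through extreme points [2, 10] | $W_1$ | Find and perturb two fractional eigenvalues; for ties, iterate or select an extreme optimum |
| Through majorization [7] | $W_1$ | Apply Rado's theorem |
| Theorem 3.1 | None | Choose $V$ as in (2) and perturb once |

The extreme-point proof is the shortest of the earlier ones. If the spectral theorem is granted and ties are ignored, its length on the page is similar to ours. It also consists of a count and a perturbation, but it needs an eigenbasis to state them and a further argument to handle ties. Our proof removes both requirements.

The spectral theorem is not hidden in Fact 2.1 either. With orthogonal bases in place of orthonormal ones, the entire passage from $W$ to $P$ is valid over $\mathbb Q$, where symmetric matrices need not have any eigenvectors.

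## 5. Summary

For two subspaces, the trace constraints leave room for an $r$-dimensional subspace between $\ker W_2$ and $(\ker W_1)^\perp$. When $W$ is optimal, every such subspace gives an optimal splitting. This proves the main theorem of [6] without spectral theory. For three or more subspaces, the relaxation is exact for all data only when $d=m=3$.
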